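# Keystone species and condensation in block-structured Lotka–Volterra systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large Lotka–Volterra systems with block-structured variance and correlation profiles, each community enters the equilibrium equations in proportion to its size. We ask whether a community of vanishing relative size can therefore be neglected, and show that it cannot. We attach $m=o(n)$ species, possibly a single one, to a weakly interacting host of $n$ species. All interactions are centered Gaussian of order $n^{-1/2}$. Away from two critical cases, we describe the host at every non-invadable equilibrium. For a homogeneous host there are three phases, separated by sharp thresholds. In the middle one, the abundance vector of the small community reaches norm of order $\sqrt n$, a positive fraction of the host goes extinct, and persistence is pinned at an explicit value that depends neither on $m$ nor on the growth rates. This condensation also occurs without exceptional species. For symmetric interactions with a product-form variance profile, below an explicit interaction strength, we determine the equilibrium that maximizes the Lyapunov function. For a Gaussian-shaped profile on a large ball of $\mathbb R^d$, it has a condensed phase if and only if $d\ge5$, and the abundance law then has a power-law tail of exponent $d/2$.

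## 1. Introduction

### 1.1. Motivations

Random matrices have served as null models of species-rich ecosystems since May [1]. For Lotka–Volterra (LV) dynamics, the cavity method predicts that equilibrium abundances follow a truncated Gaussian law [2]. Approximate message passing (AMP) has made this rigorous for symmetric [3], elliptic [4] and inhomogeneous symmetric [5] interactions, under conditions that make the equilibrium unique and globally stable.

Building on [6], Clenet and Gueddari [7] consider ecosystems made of $K$ communities, with a variance and a correlation attached to each pair of communities (see [8] for a mean-field treatment). For weak interactions they obtain a mixture of truncated Gaussians whose parameters solve $2K$ equations. They conjecture an extension to arbitrary profiles, and mention keystone communities as a direction for future work.

Each community enters these equations multiplied by its relative size, so setting that size to zero erases it. Ecology, on the other hand, is familiar with keystone species and communities, whose effect is out of all proportion to their share of the biomass [9, 10, 11]. This raises a question about the model itself. *Can a community of vanishing relative size, whose interactions are of the same order as all the others, change the limiting equilibrium?*

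We show that it can, and that the correlation profile decides when. A species whose incoming and outgoing interactions are positively correlated receives a positive feedback from the rest of the system. If this feedback exceeds its self-regulation, it grows. At abundance $\sqrt n$ it acts on every other species as a random field of order one. The resulting extinctions can weaken the feedback until it exactly balances self-regulation. This balance is an extra equation, with the size of the condensate as an extra unknown.

The feedback term comes from the cavity method [2]. Arnoldi et al. [12] use it to predict the impact of an invader, and note that linear theory breaks down when the net feedback is positive. Our results identify the equilibria beyond that point. The mean-field equations of Poley, Galla and Baron [13] for heterogeneous networks contain the denominators that appear in Section 2.4. They describe a stable, an unstable and a diverging phase, with examples on the non-condensing side of our criterion. Condensation at the edge of a distribution of types is known in selection–mutation models [14], growing networks [15] and deformed Wigner matrices [16]. To our knowledge, the condensed phase of random LV systems has not been described before, either rigorously or by mean-field methods.

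### 1.2. Model and assumptions

We study the system
$$\dot u=u\odot(r-u+\Sigma u).$$
A *rest point* is a nonnegative zero of this vector field. An *equilibrium* is a rest point that no absent species can invade, that is, a solution of
$$u=(r+\Sigma u)_+ .\tag{1}$$
We do not assume that (1) has a unique solution.

Throughout, $|\cdot|$ is the Euclidean norm, $\xi\sim\mathcal N(0,1)$ has distribution function $\Phi$, and $d_2$ is the quadratic Wasserstein distance. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 1.3. Outline of the article

Section 2 states Theorem 1, which describes a block-structured host with a small community attached, and Corollary 2, the phase diagram for a homogeneous host. It ends with Theorem 3, on continuous profiles. Section 3 gives three applications and Section 4 discusses the scope of the results. The proofs are in Appendices A and B.

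## 2. Main results

### 2.1. Model setup

The *host* $H$ consists of $n$ species, split into communities $I_1,\dots,I_K$ of sizes $n_k$, with $n_k/n\to\alpha_k>0$. The *guest* community $I_0$ has $m=m_n$ species, where
$$m\ge1,\qquad m/n\to0 .$$
For $k,l\in\{0,\dots,K\}$, fix $r_k>0$, $s_{kl}>0$ and $\rho_{kl}=\rho_{lk}\in[-1,1]$. For $i\in I_k$ and $j\in I_l$, species $i$ has growth rate $r_k$ and
$$\Sigma_{ij}=s_{kl}X_{ij}/\sqrt n .$$
The pairs $(X_{ij},X_{ji})$, $i<j$, are independent centered Gaussian pairs with unit variances and correlation $\rho_{kl}$. The diagonal entries are independent of these and of each other, with law $\mathcal N(0,1+\rho_{kk})$.

We assume that the host is weakly interacting:
$$\omega:=\max_{1\le k\le K}\max\Big(\sum_{l=1}^K\alpha_ls_{kl}^2,\ \sum_{l=1}^K\alpha_ls_{lk}^2\Big)<\frac14 .\tag{W}$$
This includes the range in which [7] proves existence for its equations. No restriction is placed on the parameters of the guests.

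For $1\le k,l\le K$, put $A_{kl}=\alpha_l\rho_{kl}s_{kl}s_{lk}$ and $B_{kl}=\alpha_ls_{kl}^2$. For $q\ge0$, consider the system
$$\delta_k=1-\sum_{l=1}^KA_{kl}\frac{\gamma_l}{\delta_l},\qquad
\sigma_k^2=s_{k0}^2\,q+\sum_{l=1}^KB_{kl}\frac{\mathbb E(\sigma_l\xi+r_l)_+^2}{\delta_l^2},\qquad \gamma_l=\Phi\Big(\frac{r_l}{\sigma_l}\Big).\tag{2}$$
At $q=0$ this is the system of [7]. By Lemma 5 below, it has a unique positive solution, and $\delta(q)$, $\gamma(q)$ extend continuously to $q\in[0,\infty]$, with $\gamma_k(\infty)=1/2$. Let $\mu_k^q$ be the law of $(\sigma_k\xi+r_k)_+/\delta_k$. Define the *feedback function*
$$h(q)=\sum_{k=1}^Kc_k\frac{\gamma_k(q)}{\delta_k(q)},\qquad c_k=\alpha_k\rho_{0k}s_{0k}s_{k0}.$$
We also set
$$p=\Phi(-r_0/\tau)\in(0,\tfrac12),\qquad \tau^2=\sum_{k=1}^K\alpha_ks_{0k}^2\int x^2\,\mu_k^0(dx).$$
This is the limiting probability that a given guest, when rare, cannot invade the host.

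### 2.2. Main result

For an equilibrium $u$, let $\mu_k^u$ be the empirical law of the abundances in $I_k$, and let $\gamma_k^u$ be the fraction of $I_k$ that persists. The size of the condensate is
$$Q(u)=\frac1n\sum_{j\in I_0}u_j^2 .$$

**Theorem 1.** *Assume (W), $h(0)\neq1$ and $h(\infty)\ne1$. Let $\mathcal Q=\{q>0:h(q)=1\}$.*

*(a) For every $\varepsilon>0$, w.h.p. every equilibrium $u$ has $Q(u)$ within $\varepsilon$ of $\mathcal Q\cup\{0\}$, and satisfies, for $1\le k\le K$,*
$$d_2\big(\mu_k^u,\mu_k^{Q(u)}\big)\le\varepsilon,\qquad |\gamma_k^u-\gamma_k(Q(u))|\le\varepsilon .$$

*(b) Let $q_1>0$ be such that $[0,q_1]\cap\mathcal Q=\emptyset$. The probability that some equilibrium has $Q(u)\le q_1$ is $1-o(1)$ if $h(0)<1$, and $p^m+o(1)$ if $h(0)>1$.*

*(c) If $0<q_1<q_2$ and $(h(q_1)-1)(h(q_2)-1)<0$, then w.h.p. some equilibrium has $q_1<Q(u)<q_2$.*

*(d) Suppose that $s_{kl}=s_{lk}$ and $\rho_{kl}=1$ for all $0\le k,l\le K$, and that $h(\infty)<1$. Then w.h.p. every trajectory with positive initial abundances converges to an equilibrium.*

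Thus, when $h(0)>1>h(\infty)$ and $m\to\infty$, w.h.p. equilibria exist and all of them are condensed. The equations obtained by ignoring the guests then describe none of them. When $m$ is fixed, an uncondensed equilibrium coexists with a condensed one with probability tending to $p^m$. This phase therefore lies outside the uniqueness regime of [3, 4, 5, 7].

For non-symmetric interactions we do not prove that trajectories converge. Part (a) still governs the time averages of any bounded positive trajectory along which each species either dies out or stays bounded away from zero (Section A.5).

### 2.3. Example

Let $K=1$, and write $s=s_{11}<1/2$, $\rho=\rho_{11}$ and $c=\rho_{01}s_{01}s_{10}$. Thus $c/n$ is the covariance of the two interaction coefficients between a guest and a host species. Set
$$c_-=\frac{\delta(0)}{\gamma(0)},\qquad c_+=1+\sqrt{1-2\rho s^2}.$$

**Corollary 2.** *We have $0<c_-<c_+$, and the following hold for every $\varepsilon>0$.*

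*(i) If $c<c_-$, then w.h.p. equilibria exist, and all satisfy $Q(u)\le\varepsilon$ and $|\gamma^u-\gamma(0)|\le\varepsilon$.*

*(ii) If $c_-<c<c_+$, then $h-1$ has a single zero $q_\star>0$, and*
$$\gamma(q_\star)=\frac{c-\rho s^2}{c^2}<\gamma(0).\tag{3}$$
*W.h.p. some equilibrium satisfies $|Q(u)-q_\star|\le\varepsilon$ and $|\gamma^u-\gamma(q_\star)|\le\varepsilon$. With probability at least $1-p^m-o(1)$, all equilibria do.*

*(iii) If $c>c_+$, the probability that an equilibrium exists is $p^m+o(1)$.*

*Proof.* Put $\chi=\gamma/\delta$, so that $h=c\chi$. The first equation of (2) reads $\gamma=\chi(1-\rho s^2\chi)$. The derivative of the right side in $\chi$ is $2\delta-1$, which is positive by Lemma 5. Hence $\gamma$ determines $\chi$ and $\delta$, and $\chi$ increases with $\gamma$.

It follows that $\sigma$ determines $q$. The map $q\mapsto\sigma(q)$ is thus continuous, injective and unbounded, hence increasing. So $\chi$ decreases strictly from $1/c_-$ to its value at $\gamma=1/2$, which is $1/c_+$. Setting $\chi=1/c$ gives (3). The rest is Theorem 1. ∎

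### 2.4. The case of continuous profiles

We now remove the distinguished guests. Let $W$ be a random variable in $[w_0,1]$, with $w_0>0$ and essential supremum $1$, and let $w_1,\dots,w_n$ be independent copies of $W$. Take all growth rates equal to $1$ and
$$\Sigma_{ij}=s\sqrt{w_iw_j}\,X_{ij}/\sqrt n .$$
Here $X$ is a symmetric Gaussian matrix as above, with $\rho=1$, independent of $(w_i)$. The function
$$\mathcal L(u)=\sum_iu_i+\tfrac12u^\top(\Sigma-I)u$$
increases along trajectories. We call a maximizer of $\mathcal L$ on $\mathbb R_+^n$ a *ground state*. Put
$$s_c^2=\sup_{0<\theta<1}\frac{2\theta}{\mathbb E[W/(1-\theta W)]},\qquad J_1=\mathbb E\frac{W}{1-W},\qquad J_2=\mathbb E\frac{W^2}{(1-W)^2}.$$
For $q>0$, $\theta\in(0,1]$ and $\Delta\ge0$, with $\xi$ independent of $W$, let
$$U=\frac{(1+s\sqrt{qW}\xi)_+}{1-\theta W},$$
and consider the system
$$\theta=s^2\,\mathbb E\left[\frac{W\,\Phi\big(1/(s\sqrt{qW})\big)}{1-\theta W}\right],\qquad q=\Delta+\mathbb E[WU^2],\qquad \Delta(1-\theta)=0 .\tag{4}$$

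**Theorem 3.** *Let $0<s<s_c$.*

*(a) System (4) has a unique solution $(q,\theta,\Delta)$.*

*(b) W.h.p. ground states exist and are asymptotically stable equilibria. In probability, uniformly over ground states, the empirical law of $(w_i,u_i)$ converges weakly to the law of $(W,U)$, and*
$$\frac1n\sum_iw_iu_i^2\longrightarrow\mathbb E[WU^2]+\Delta .$$

*(c) If $J_2=\infty$, then $\theta<1$ and $\Delta=0$. If $J_2<J_1<\infty$, then $s_c^2=2/J_1$, and there is $s_0<s_c$ such that $\theta=1$ and $\Delta>0$ for all $s\in(s_0,s_c)$.*

By (b), $\Delta$ is the part of the weighted second moment carried by a vanishing fraction of the species. With $\Delta=0$, system (4) is the continuum form, for this profile, of the equations conjectured in [7]. In the condensed phase those equations have no solution with $1-\theta W>0$, by (a). The abundance law of the ground state still converges weakly, but not in $d_2$.

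## 3. Applications

### 3.1. Effect of a single species

Take a homogeneous host with $s=1/4$, $\rho=0$ and $r_1=1$. Then $\sigma(0)^2\le1/15$, so more than $99.99\%$ of its species persist. Add one guest with $s_{01}s_{10}=2$ and $\rho_{01}=3/4$, so that $c=3/2$.

By Corollary 2, there is w.h.p. an equilibrium at which the guest has abundance about $\sqrt{nq_\star}$ and the persisting fraction of the host is $2/3+o(1)$. With probability $1-p+o(1)$, every equilibrium is of this kind. The guest holds a share of order $n^{-1/2}$ of the biomass, yet it excludes a third of the species. It is a keystone in the sense of [10].

Interaction strength alone cannot produce this effect. If $\rho_{0k}\le0$ for every $k\ge1$, then $h\le0$, and the guests are negligible however large the constants $s_{0k}$ and $s_{k0}$ are.

### 3.2. Suppression of the feedback between communities

In an uncorrelated host with two communities, the persistence of the first depends on the inter-community variances [7, Section 3.3]. Add guests that are correlated with the first community only. Then $\delta_k=1$ and $h=c_1\gamma_1$.

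Whenever (W) holds and $1/\gamma_1(0)<c_1<2$, Theorem 1 gives condensed equilibria, and all of them satisfy
$$\gamma_1^u=1/c_1+o(1).$$
Within this range the persistence of community 1 no longer depends on the host's variance profile. The condensate absorbs any change in it. The guests draw persistence down to their break-even level, much as a consumer does with a limiting resource [17].

### 3.3. Condensation in trait space

Give each species a trait $x$, uniform in the ball of radius $L$ in $\mathbb R^d$, and take $W=e^{-|x|^2}$ in Theorem 3. Since $1-W\sim|x|^2$ near the origin, $J_2$ is finite exactly when $d\ge5$. For $d\le4$ there is therefore no condensation at any $s<s_c$.

For $d\ge5$, expand in powers of $W$ and use $\int_{\mathbb R^d}e^{-k|x|^2}dx=(\pi/k)^{d/2}$. As $L\to\infty$, the volume of the ball times $J_1-J_2$ tends to
$$\pi^{d/2}\big(2\zeta(d/2)-\zeta(d/2-1)\big),$$
where $\zeta$ is the Riemann zeta function. This is positive. For $d=5$ we have $2\zeta(5/2)\approx2.683$ and $\zeta(3/2)\approx2.612$, and for $d\ge6$ we have $\zeta(d/2-1)<2$.

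So for large $L$ the ground state has a condensed phase if and only if $d\ge5$. In that phase $\theta=1$. Since $\mathbb P(1-W<\eta)\asymp\eta^{d/2}$ as $\eta\to0$, we get
$$\mathbb P(U>t)\asymp t^{-d/2}\qquad(t\to\infty).$$
A smooth bounded profile and Gaussian interactions thus produce a power-law abundance distribution on a whole interval of interaction strengths.

## 4. Discussion

The equilibrium equations of a block-structured ecosystem cannot always be extended to a vanishing community by setting its size to zero. The condition that replaces this is $q\,(1-h(q))=0$: either the community carries no condensate, or its effective self-regulation vanishes. The last equation of (4) is the same condition for a continuous profile.

The results have limits. They are asymptotic and assume Gaussian interactions. Theorem 1 requires a weakly interacting host, and it gives convergence of the dynamics only in the symmetric case. Theorem 3 concerns ground states of symmetric product-form models, and does not exclude other equilibria.

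Two questions seem natural. The first is how the condensate is shared among the guests, which is decided at a finer scale than the one studied here. The second is what happens with several guest communities. Each condensed one would impose a linear constraint on the $K$ quantities $\gamma_k/\delta_k$, which suggests a competitive exclusion principle for keystones.

## Appendix A. Proof of Theorem 1

Subscripts $k,l$ denote blocks and $i,j$ denote coordinates. A vector of $\mathbb R^K$ is identified with the corresponding block-constant vector, and products of vectors are entrywise. Constants $C$ do not depend on $n$. We write $\chi_k=\gamma_k/\delta_k$ and
$$\varphi_k(x)=x_+/\delta_k-x_- .$$
We use Gaussian concentration repeatedly: an $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ with probability at most $2e^{-t^2/2\ell^2}$.

### A.1. Approximate solutions from AMP

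The first lemma adapts the approach of [3, 4, 5, 7] to an external field. Its proof uses the conditioning method of [18, 19]. Here $\Sigma$ is the host matrix alone, and (W) is not assumed.

**Lemma 4.** *Let $\nu\in[0,\infty)^K$, and let $(\delta,\sigma)$ be a positive solution of (2) with $s_{k0}^2q$ replaced by $\nu_k$. Let $g\in\mathbb R^n$ be standard Gaussian and independent of $\Sigma$. For every $\varepsilon>0$ there is a random vector $y$ such that w.h.p.*
$$|y-r-\sqrt\nu\,g-\Sigma y_+|\le\varepsilon\sqrt n ,$$
*and the empirical law of $(g_i,y_i)$ on $I_k$ converges in $d_2$, in probability, to the law of*
$$\Big(\xi,\ \varphi_k\big(r_k+\sqrt{\nu_k}\,\xi+\sqrt{\sigma_k^2-\nu_k}\,\xi'\big)\Big),$$
*where $\xi'$ is an independent copy of $\xi$.*

*Proof.* Let $z^0$ be independent of $(g,\Sigma)$, with independent $\mathcal N(0,\sigma_k^2-\nu_k)$ entries on $I_k$. Put $u^{-1}=0$ and
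$$x^t=\sqrt\nu\,g+z^t,\qquad u^t=(r+x^t)_+/\delta,$$
$$z_{kl}^{t+1}=\Sigma_{kl}u_l^t-A_{kl}\chi_lu_k^{t-1},\qquad z_k^{t+1}=\sum_lz_{kl}^{t+1}.$$

*State evolution.* We claim that the empirical law on $I_k$ of $g$, $z^0$ and $(z_{kl}^a)_{l\le K,\,1\le a\le t}$ converges in $d_2$ to a centered Gaussian family, denoted with bars. In this family $\bar g$, $\bar z_k^0$ and the $K$ sequences $(\bar z_{kl}^a)_a$ are independent, and
$$\mathbb E[\bar z_{kl}^{a+1}\bar z_{kl}^{b+1}]=B_{kl}\,\mathbb E[\bar u_l^a\bar u_l^b].\tag{5}$$
By (2), each $\bar x_k^a$ then has variance $\sigma_k^2$.

Assume the claim up to time $t$. The Gram matrix of $\bar u_l^0,\dots,\bar u_l^t$ is nonsingular. Indeed, by (5) and induction, $(\bar x_l^0,\dots,\bar x_l^t)$ is a nondegenerate Gaussian vector, so the variables $(r_l+\bar x_l^a)_+$ are linearly independent. Write
$$u_l^t=\sum_{a<t}\lambda_au_l^a+u_l^\perp ,$$
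with $u_l^\perp$ orthogonal to $u_l^0,\dots,u_l^{t-1}$. The coefficients $\lambda_a$ depend on $l$ and converge in probability.

Condition on $g$, $z^0$ and all vectors $\Sigma_{kl}u_l^a$ with $a<t$. Each $u^a$ is determined by earlier products, so this is conditioning on linear functionals of $\Sigma$. Gaussian regression gives
$$\Sigma_{kl}u_l^\perp=\psi_{kl}+s_{kl}\frac{|u_l^\perp|}{\sqrt n}\,g_{kl}+o(\sqrt n).$$
Here the $g_{kl}$ are fresh independent standard Gaussian vectors, and the error collects Gaussian terms of bounded rank. The vector $\psi_{kl}$ lies in the span of $(u_k^a)_{a<t}$ and is determined by
$$u_k^a\cdot\psi_{kl}=\rho_{kl}\frac{s_{kl}}{s_{lk}}\,u_l^\perp\cdot\Sigma_{lk}u_k^a=\rho_{kl}\frac{s_{kl}}{s_{lk}}\,u_l^\perp\cdot z_{lk}^{a+1}.$$
For $a<t$ and $b\le t$, the induction hypothesis and Gaussian integration by parts give
$$z_{lk}^{a+1}\cdot u_l^b=\alpha_l\chi_ls_{lk}^2\;u_k^a\cdot u_k^{b-1}+o(n).$$
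Hence $\psi_{kl}=A_{kl}\chi_l\big(u_k^{t-1}-\sum_{a<t}\lambda_au_k^{a-1}\big)+o(\sqrt n)$, and so
$$z_{kl}^{t+1}=\sum_{a<t}\lambda_az_{kl}^{a+1}+s_{kl}\frac{|u_l^\perp|}{\sqrt n}\,g_{kl}+o(\sqrt n).$$
This is the Gaussian regression prescribed by (5). The law of large numbers proves the claim at time $t+1$.

*Convergence.* If $x,x'$ are jointly Gaussian with the same marginal law and $F$ is Lipschitz, the Hermite expansion of $F$ gives
$$\mathbb E(F(x)-F(x'))^2\le\mathbb E[F'(x)^2]\;\mathbb E(x-x')^2 .$$
So $D_k^t=\mathbb E(\bar x_k^{t+1}-\bar x_k^t)^2$ satisfies $D^t\le MD^{t-1}$, where $M_{kl}=B_{kl}\gamma_l/\delta_l^2$. Moreover,
$$\mathbb E(\sigma_l\xi+r_l)_+^2=\sigma_l^2\gamma_l+r_l\,\mathbb E(\sigma_l\xi+r_l)_+>\sigma_l^2\gamma_l .$$
Thus (2) gives $M\sigma^2<\sigma^2$ entrywise. The spectral radius of $M$ is therefore less than one, and $D^t\to0$.

Take $y=\varphi(r+x^t)=r+x^t+(1-\delta)u^t$, so that $y_+=u^t$. Since $\sum_lA_{kl}\chi_l=1-\delta_k$, the residual in the statement equals
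$$(x^t-x^{t+1})+(1-\delta)(u^t-u^{t-1}).$$
It suffices to take $t$ large. ∎

### A.2. The host in an external field

Let $Z$ be a centered, jointly Gaussian $n\times n$ matrix whose entries have a covariance matrix of norm $O(1/n)$. By [20, Corollary 2.2 and Lemma 2.5], w.h.p.
$$\|Z\|\le\|\mathbb EZZ^\top\|^{1/2}+\|\mathbb EZ^\top Z\|^{1/2}+o(1).$$
So (W) gives $\kappa>0$ such that the host matrix satisfies $\|\Sigma_H\|\le1-\kappa$ w.h.p. We work on this event. We also have $\|\Sigma_{0H}\|+\|\Sigma_{H0}\|\le C$ w.h.p., and $\|\Sigma_{00}\|\to0$ in probability.

By contraction, the equation $Y=b+\Sigma_HY_+$ has a unique solution $Y(b)$ for each $b\in\mathbb R^n$. The map $Y$ is positively homogeneous and $\kappa^{-1}$-Lipschitz. The host equilibrium with growth rates $b$ is $U(b)=Y(b)_+$.

From now on $r$ denotes the vector of host growth rates. Put $\beta=(s_{k0})_k$ and $b_q=r+\sqrt q\,\beta g$.

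**Lemma 5.** *For each $q\ge0$, system (2) has a unique positive solution. It is continuous in $q$ and satisfies $|\delta_k-1|<1/2$. As $q\to\infty$, $\gamma_k\to1/2$ and $\delta_k$ converges. The empirical law of $(g_i,Y_i(b_q))$ on $I_k$ converges in $d_2$, in probability, to the law in Lemma 4 with $\nu_k=s_{k0}^2q$.*

*Proof.* By Cauchy–Schwarz, the absolute row sums of $A$ and $B$ are at most $\omega$. Consider the set of $(\delta,\sigma^2)$ in $[1/2,3/2]^K\times[0,N]^K$. The right side of (2) preserves it as soon as
$$N\ge q\max_ks_{k0}^2+4\omega\big(N+\max_kr_k^2\big),$$
which holds for large $N$. Brouwer's theorem gives a solution. It has $\sigma>0$ and $|\delta_k-1|\le2\omega<1/2$.

For any positive solution, the vector of Lemma 4 satisfies $|y-Y(b_q)|\le\varepsilon\sqrt n/\kappa$ w.h.p. This proves the last assertion. The limit law of $Y$ determines $\sigma_k$ through its mass on $(-\infty,0)$, and then determines $\delta_k$. So the solution is unique, and continuity follows by compactness.

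Finally, $\sigma_k\to\infty$ as $q\to\infty$, so $\gamma_k\to1/2$. For given $\gamma$, the equation for $\delta$ is a contraction of $[1/2,3/2]^K$ with ratio $4\omega$. Hence $\delta$ converges. ∎

Let $\pi_k^q$ be the law of $\varphi_k(r_k+\sigma_k\xi)$. Its density is bounded, uniformly for $q$ in compact sets.

### A.3. Reduction to the guest community

For $v\in\mathbb R^m$, put $q(v)=|v|^2/n$ and
$$T(v)=\Sigma_{0H}\,U(r+\Sigma_{H0}v).$$
The next estimate is the core of the proof. It holds at all scales at once, from $|v|$ of order one to $|v|\gg\sqrt n$.

**Proposition 6.** *In probability,*
$$\sup_{v\in\mathbb R^m}\frac{|T(v)-T(0)-h(q(v))\,v|}{1+|v|}\longrightarrow0 .\tag{6}$$
*For every $L$, the $d_2$ distance between the empirical law of $Y(r+\Sigma_{H0}v)$ on $I_k$ and $\pi_k^{q(v)}$ tends to zero in probability, uniformly over $q(v)\le L$.*

*Proof.* Expectations are conditional on $\Sigma_H$.

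*Step 1: the mean response.* For $q>0$, let
$$\chi_k^n(q)=\mathbb E\Big[\frac1{n_k}\sum_{i\in I_k}\partial_iU_i(b_q)\Big].$$
We show that $\sup_{q>0}|\chi_k^n(q)-\chi_k(q)|\to0$ in probability. Integration by parts and homogeneity give
$$s_{k0}\,\chi_k^n(q)=\mathbb E\Big[\frac1{n_k}\sum_{i\in I_k}g_i\,U_i\big(q^{-1/2}r+\beta g\big)\Big].$$
For fixed $q$, the right side tends to $s_{k0}\chi_k(q)$, by Lemma 5 and uniform integrability. It is also $C$-Lipschitz in $q^{-1/2}$. So the convergence is uniform on $[\varepsilon,\infty)$ for every $\varepsilon>0$.

For small $q$ we argue differently. For almost every $b$,
$$\nabla U(b)=R_D:=(I-D\Sigma_H)^{-1}D,\qquad D=\operatorname{diag}(\mathbf 1_{Y_i(b)>0}),$$
and $\|R_D\|\le\kappa^{-1}$. The identity
$$R_D-R_{D'}=(I-D\Sigma_H)^{-1}(D-D')(I+\Sigma_HR_{D'})$$
shows that changing $N$ entries of $D$ changes any partial trace of $R_D$ by at most $2N/\kappa$.

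If $q\le\varepsilon$, the number of coordinates at which $Y(b_q)$ and $Y(r)$ differ in sign is at most
$$\#\{i:|Y_i(r)|\le\varepsilon^{1/4}\}+C\varepsilon^{1/2}|g|^2 .$$
The first term is at most $C\varepsilon^{1/4}n$ w.h.p., by Lemma 5 at $q=0$. Hence w.h.p. $|\chi_k^n(q)-\chi_k^n(\varepsilon)|\le C\varepsilon^{1/4}$ for all $0<q\le\varepsilon$. Since $\chi_k$ is continuous at $0$, the claim follows.

*Step 2: one direction.* Fix $v\ne0$ and a unit vector $e\in\mathbb R^m$, and put $q=q(v)$. Define $a$ and $g$ by
$$a=\sqrt n\,\Sigma_{0H}^\top e,\qquad \beta g=\sqrt n\,\Sigma_{H0}v/|v| .$$
The pairs $(a_i,g_i)$ are centered Gaussian, independent of each other and of $\Sigma_H$. For $i\in I_k$ their variances are $s_{0k}^2$ and $1$, and their covariance is $\rho_{0k}s_{0k}\,e\cdot v/|v|$. We have
$$\Xi:=\frac{e\cdot(T(v)-T(0))}{|v|}=\frac1n\,a\cdot\frac{U(b_q)-U(r)}{\sqrt q}.$$
Integration by parts and Step 1 give
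$$\mathbb E\,\Xi=\frac{e\cdot v}{|v|}\sum_k\frac{n_k}n\rho_{0k}s_{0k}s_{k0}\,\chi_k^n(q)=h(q)\frac{e\cdot v}{|v|}+o(1),$$
uniformly in $e$ and $v$.

The map $g\mapsto(U(b_q)-U(r))/\sqrt q$ vanishes at $0$ and is $C$-Lipschitz, with $C$ independent of $q$. View $\Xi$ as a function of a standard Gaussian vector in $\mathbb R^{2n}$. It is then $Cn^{-1/2}$-Lipschitz on the ball of radius $2\sqrt{2n}$. Composing with the projection onto this ball changes $\Xi$ only on an event of probability $e^{-cn}$, and changes its mean by $o(1)$. Therefore
$$\mathbb P\big(|\Xi-\mathbb E\,\Xi|>\varepsilon\big)\le Ce^{-c_\varepsilon n},$$
with $c_\varepsilon>0$ independent of $e$ and $v$.

*Step 3: all directions.* Take $e$ in a $1/2$-net of the unit sphere, $v/|v|$ in an $\varepsilon$-net, and $|v|$ in a geometric grid of ratio $1+\varepsilon$ covering $[1/n,n]$. There are $e^{O(m)}\log n=e^{o(n)}$ choices. A union bound shows that w.h.p., at all these points,
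$$|T(v)-T(0)-h(q(v))v|\le4\varepsilon|v| .$$
The map $T$ is $C$-Lipschitz. The function $h$ is uniformly continuous in $\log q$, since it has limits at $0$ and $\infty$. Letting $\varepsilon\to0$ gives (6) on $1/n\le|v|\le n$.

For $|v|<1/n$, the numerator of (6) is at most $C/n$. For $|v|>n$, homogeneity gives
$$T(v)/|v|=\Sigma_{0H}U\big(r/|v|+\Sigma_{H0}v/|v|\big).$$
This is within $Cn^{-1/2}$ of its value at radius $n$. In this range $|T(0)|/|v|\le Cn^{-1/2}$ and $h(q(v))=h(\infty)+o(1)$. This proves (6).

*Step 4: the empirical laws.* For fixed $v$ with $q(v)\le L$, the $d_2$ distance in the statement is a $C\sqrt{L/n}$-Lipschitz function of $g$. Its mean depends on $v$ only through $q(v)$. This mean tends to zero for each $q$ by Lemma 5, and uniformly on $[0,L]$ because $Y$ is Lipschitz and $q\mapsto\pi_k^q$ is continuous. We conclude by a union bound over an $\varepsilon\sqrt n$-net of $\{q(v)\le L\}$, which has $e^{O(m)}$ points. ∎

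### A.4. Equilibria of the reduced system

A vector $(u_H,v)$ solves (1) if and only if $u_H=U(r+\Sigma_{H0}v)$ and $v$ is a fixed point of the continuous map
$$\mathcal M(v)=\big(r_0\mathbf 1+\Sigma_{00}v+T(v)\big)_+ .$$
Let $f=r_0\mathbf 1+T(0)$ be the vector of invasion rates. By (6),
$$\mathcal M(v)=\big(f+h(q(v))v+\mathcal E(v)\big)_+,\qquad|\mathcal E(v)|\le\varepsilon_n(1+|v|),\tag{7}$$
where $\varepsilon_n\to0$ in probability.

Given $\Sigma_H$, the coordinates of $f$ are independent $\mathcal N(r_0,\tau_n^2)$ variables, and $\tau_n\to\tau$ in probability by Lemma 5. Thus $|f|=O_{\mathbb P}(\sqrt m)=o_{\mathbb P}(\sqrt n)$. For all $v\ge0$ it follows that
$$\big|\mathcal M(v)-h(q(v))_+\,v\big|\le\varepsilon_n'(\sqrt n+|v|),\tag{8}$$
where $\varepsilon_n'\to0$ in probability.

*Proof of (a).* At a fixed point, (8) gives
$$|1-h(q)_+|\,\frac{\sqrt q}{1+\sqrt q}\le\varepsilon_n' .$$
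The left side is continuous on $[0,\infty]$ and vanishes exactly on the compact set $\mathcal Q\cup\{0\}$. This locates $Q(u)$. The second part of Proposition 6 then gives the abundance laws. It also gives the persisting fractions, since $u_i>0$ exactly when $Y_i>0$, and $\pi_k^q$ has a bounded density.

*Proof of (b).* If $h(0)<1$, then $\max_{[0,q_1]}h_+<1$. By (8), w.h.p. $\mathcal M$ preserves $\{v\ge0:q(v)\le q_1\}$, and Brouwer's theorem applies.

If $h(0)>1$, then $h\ge1+\eta$ on $[0,q_1]$ for some $\eta>0$. When $f\le0$, the point $v=0$ is fixed. This event has probability $p^m+o(1)$.

Conversely, let $v$ be a fixed point with $q(v)\le q_1$. By (7), coordinatewise,
$$f+\eta v\le-\mathcal E(v).$$
Since $v\ge0$, this implies $|f_+|\le|\mathcal E(v)|$ and $\eta|v|\le|f|+|\mathcal E(v)|$. On the event $\varepsilon_n<\eta/2$ we get $|v|\le C(1+|f|)$, and hence
$$|f_+|\le C\varepsilon_n(1+|f|).$$

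The probability that this holds with $f_+\ne0$ tends to zero. Along a subsequence where $m$ is constant, $f$ converges in law to a vector with a density. Along a subsequence where $m\to\infty$, the ratio $|f_+|/(1+|f|)$ tends in probability to a positive constant. This proves (b).

*Proof of (c).* We use the argument of Krasnosel'skii's cone theorem. Put $t_i=\sqrt{nq_i}$, and let $\epsilon=\pm1$ be the sign of $h(q_1)-1$. Write $v=te$, with $e\ge0$, $|e|=1$ and $t\in[t_1,t_2]$. The set of such pairs is homeomorphic to a compact convex set. Consider the continuous map
$$(e,t)\longmapsto\left(\frac{v+\mathcal M(v)}{|v+\mathcal M(v)|},\ \Pi\big(t+\epsilon(|\mathcal M(v)|-t)\big)\right),$$
where $\Pi$ is the projection onto $[t_1,t_2]$. It has a fixed point.

By (8), w.h.p. $\epsilon(|\mathcal M(v)|-t)$ is positive whenever $t=t_1$ and negative whenever $t=t_2$. So the fixed point has $t_1<t<t_2$ and $|\mathcal M(v)|=t$. Its first component shows that $\mathcal M(v)$ is a nonnegative multiple of $v$. Hence $\mathcal M(v)=v$.

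### A.5. Dynamics

*Proof of (d).* Here $\Sigma$ is symmetric. For $u=(u_H,v)\ge0$ and $b=\Sigma_{H0}v$,
$$u^\top(\Sigma-I)u=\big[2b\cdot u_H-u_H^\top(I-\Sigma_H)u_H\big]+v^\top(\Sigma_{00}-I)v .$$
The bracket is strictly concave in $u_H$. Its maximum over the orthant is attained at $U(b)$ and equals $b\cdot U(b)$. By homogeneity and (6),
$$b\cdot U(b)=\lim_{t\to\infty}v\cdot T(tv)/t\le(h(\infty)+o(1))|v|^2,$$
uniformly in $v$. So w.h.p. $u^\top(\Sigma-I)u<0$ for all nonzero $u\ge0$.

The rest of the argument is classical [21]. The function $\sum_ir_iu_i+\frac12u^\top(\Sigma-I)u$, summed over all species, tends to $-\infty$ at infinity in the orthant. Its derivative along trajectories is $\sum_i u_i(r_i-u_i+(\Sigma u)_i)^2$. Hence trajectories are bounded, and their limit sets are connected sets of rest points.

Almost surely all principal minors of $I-\Sigma$ are nonzero, so there are finitely many rest points. Every trajectory therefore converges. If it starts from positive abundances, no species can have a positive growth rate at the limit, since that species would grow exponentially. The limit is thus an equilibrium. ∎

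We also justify the remark after Theorem 1. For any $\Sigma$, the time average $\bar u(t)$ of a positive trajectory over $[0,t]$ satisfies
$$t^{-1}\log\big(u_i(t)/u_i(0)\big)=r_i-\bar u_i(t)+(\Sigma\bar u(t))_i .$$
On a bounded trajectory, all limit points of the left side are nonpositive. They are zero for species that stay away from zero, while $\bar u_i\to0$ for species that die out. So every limit point of $\bar u$ solves (1).

## Appendix B. Proof of Theorem 3

### B.1. Existence and uniqueness of a solution

For $q\ge0$ and $\theta\le1$, define
$$\Psi(q,\theta)=\frac12\,\mathbb E\,\frac{(1+s\sqrt{qW}\xi)_+^2}{1-\theta W}-\frac{\theta q}2 ,$$
which may be infinite at $\theta=1$. Since $\frac d{dt}\mathbb E(1+\sqrt t\,\xi)_+^2=\Phi(1/\sqrt t)$, the function $\Psi$ is strictly concave in $q$ where it is finite. It is strictly convex in $\theta$.

The first equation of (4) reads $\partial_q\Psi=0$, and it forces $\theta>0$. The other two say that $\theta$ minimizes $\Psi(q,\cdot)$ on $(-\infty,1]$, with $\Delta=-2\partial_\theta\Psi$. So the solutions of (4) are the saddle points of $\Psi$ with $q>0$, and there is at most one.

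As $s<s_c$, there is $\theta_0\in(0,1)$ such that
$$s^2\,\mathbb E[W/(1-\theta_0W)]<2\theta_0 .\tag{9}$$
Consequently $\Psi(q,\theta_0)\le C-c_0q$ for some $c_0>0$.

For $q>0$, let $\theta(q)$ minimize $\Psi(q,\cdot)$. It is the root of $\mathbb E[WU^2]=q$, whose left side increases with $\theta$, or it equals $1$ if there is no root below $1$. It is continuous in $q$. So is $D(q)=\partial_q\Psi(q,\theta(q))$, since $\theta(q)=1$ requires $J_2<\infty$.

For small $q$ we have $\theta(q)<0$, and hence $D(q)>0$. For large $q$, concavity and $\Psi(0,\cdot)>0$ give
$$qD(q)\le\Psi(q,\theta(q))\le\Psi(q,\theta_0)<0 .$$
Thus $D$ has a zero, which proves (a). From now on $(q,\theta,\Delta)$ is the solution and $\Psi_\star=\Psi(q,\theta)>0$.

### B.2. Lower bound on the maximum

Let $1/\eta$ be a large integer. Round each weight up to a multiple of $\eta$, and use primes for the rounded model. Then $W\le W'\le1$, and $W'$ has an atom at $1$. For small $\eta$, inequality (9) holds for $W'$ with a margin independent of $\eta$. So (4) has a solution $(q',\theta',0)$ for $W'$, with $0<\theta'<1$.

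By the two saddle-point properties and monotonicity in $W$,
$$\Psi'(q',\theta')\ge\Psi'(q,\theta')\ge\Psi(q,\theta')\ge\Psi_\star .$$
Since also $\Psi'(q',\theta')\le\Psi'(q',\theta_0)$, the number $q'$ is bounded independently of $\eta$.

The matrix $\Sigma'$ is a block model whose blocks are the level sets of $w'$. On the block with weight $w$, the values $\delta=1-\theta'w$ and $\sigma^2=s^2q'w$ solve (2) without external field. Lemma 4 gives $u=y_+$ such that w.h.p.
$$|u|^2\le Cn,\qquad |y-\mathbf 1-\Sigma'u|\le\varepsilon\sqrt n .$$
Taking the inner product of the residual with $u$ yields $\mathcal L'(u)=\frac12\sum_iu_i+O(\varepsilon n)$. Integration by parts and (4) give $\frac12\mathbb EU'=\Psi'(q',\theta')$. Finally, $\|\Sigma-\Sigma'\|\le C\eta$ w.h.p. Letting $\varepsilon,\eta\to0$, we obtain, in probability,
$$\sup_{u\ge0}\mathcal L(u)\ge n\Psi_\star-o(n).\tag{10}$$

### B.3. Upper bound and identification of the ground state

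We use the Sudakov–Fernique inequality [22, Theorem 2.2.3]. If two bounded Gaussian processes have the same means, and the increments of the first have smaller variances, then the first has the smaller expected supremum.

Condition on $(w_i)$. Let $\mathcal A$ be a closed subset of the shell $\{u\ge0:\sum_iw_iu_i^2=nt\}$, where $t>0$. For $u,\tilde u\in\mathcal A$, put $a_i=\sqrt{w_i}u_i$ and $\tilde a_i=\sqrt{w_i}\tilde u_i$. Then
$$\operatorname{Var}\big(\mathcal L(u)-\mathcal L(\tilde u)\big)=\frac{s^2}n\big((nt)^2-(a\cdot\tilde a)^2\big)\le s^2t\,|a-\tilde a|^2 .$$
So $\mathbb E\max_{\mathcal A}\mathcal L\le\mathbb E\max_{\mathcal A}\mathcal K$, where
$$\mathcal K(u)=\sum_i\Big(y_iu_i-\frac{u_i^2}2\Big),\qquad y_i=1+s\sqrt{tw_i}\,g_i,$$
and $g$ is standard Gaussian. Both maxima are $O(\sqrt n)$-Lipschitz functions of standard Gaussian variables. Hence they are within $o(n)$ of their means w.h.p.

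For $\vartheta\in\{\theta,\theta_0\}$, put $d_i=1-\vartheta w_i$, which is almost surely positive, and $\hat u_i=(y_i)_+/d_i$. Completing the square on the shell gives
$$\mathcal K(u)\le\sum_i\frac{(y_i)_+^2}{2d_i}-\frac{n\vartheta t}2-\frac12\sum_id_i(u_i-\hat u_i)^2 .\tag{11}$$
By the law of large numbers, the first two terms equal $n\Psi(t,\vartheta)+o(n)$. We draw three conclusions.

*Ground states exist.* Run the same comparison without the linear term of $\mathcal L$, with $t=1$ and $\vartheta=\theta_0$. By (9), there is $c_0>0$ such that w.h.p. $u^\top(\Sigma-I)u\le-c_0|u|^2$ on the orthant. So ground states exist and satisfy $|u|^2\le Cn$. On this ball, $\mathcal L$ is $C\sqrt n$-Lipschitz w.h.p.

Ground states satisfy the optimality conditions, which are (1). They are isolated, because there are almost surely finitely many rest points. Since $\mathcal L$ increases strictly off the rest points, they are asymptotically stable.

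*The second moment.* Take $\vartheta=\theta$, and let $t$ range over a fine finite grid. By strict concavity, $\Psi(t,\theta)\le\Psi_\star-c_\varepsilon$ whenever $|t-q|\ge\varepsilon$. Comparing (11) with (10) shows that $\frac1n\sum_iw_iu_i^2\to q$ for all ground states. Rescaling a ground state onto the shell $t=q$ therefore moves it by $o(\sqrt n)$ and changes $\mathcal L$ by $o(n)$.

*The empirical law.* Take $t=q$ and $\vartheta=\theta$. Let $\mathcal A$ be the set of points of the shell for which the empirical law of $(w_i,u_i)$ is at Prokhorov distance at least $\varepsilon$ from the law of $(W,U)$.

The empirical law of $(w_i,\hat u_i)$ converges to that of $(W,U)$. So w.h.p. each $u\in\mathcal A$ differs from $\hat u$ by more than $\varepsilon/2$ in at least $\varepsilon n/2$ coordinates. Since $\theta W<1$ almost surely, w.h.p. all but $\varepsilon n/4$ of the $d_i$ exceed a fixed positive constant. The last sum in (11) is thus at least $c_\varepsilon n$ on $\mathcal A$. By (10), w.h.p. no rescaled ground state lies in $\mathcal A$. This proves (b).

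### B.4. The condensed phase

If $\theta=1$, then $q\ge\mathbb E[WU^2]\ge J_2$. So $J_2=\infty$ forces $\theta<1$ and $\Delta=0$.

Now suppose $J_2<J_1<\infty$. The function
$$\vartheta\longmapsto\vartheta^{-1}\,\mathbb E\frac W{1-\vartheta W}=\sum_{k\ge0}\vartheta^{k-1}\,\mathbb EW^{k+1}$$
is convex on $(0,1]$, and its derivative at $1$ is $J_2-J_1<0$. Its infimum is therefore $J_1$, and $s_c^2=2/J_1$.

For $1/J_1<s^2<2/J_1$, the first equation of (4) with $\theta=1$ has a unique root $q$, because its right side decreases from $s^2J_1$ to $s^2J_1/2$ as $q$ increases. This root tends to infinity as $s\uparrow s_c$. Define $\Delta$ by the second equation of (4). By dominated convergence,
$$\frac\Delta q=1-\mathbb E\left[\frac{W\,\big(q^{-1/2}+s\sqrt W\xi\big)_+^2}{(1-W)^2}\right]\longrightarrow1-\frac{J_2}{J_1}>0\qquad(s\uparrow s_c).$$
For $s$ close to $s_c$, the triple $(q,1,\Delta)$ thus solves (4) with $\Delta>0$. By uniqueness it is the solution, which proves (c). ∎
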